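# Censored Semi-Bandits with S-Shaped Response: The Duality Gap Determines the Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

In censored semi-bandits, a learner divides resources among $K$ arms, and an arm causes no loss once its share reaches a threshold. We let the threshold be drawn in every round from an unknown unimodal law. The response of an arm is then an arbitrary S-shaped curve, with no parametric form and no smoothness. This class contains steps, concave returns and the usual sigmoids. Over allocation problems with one or more budgets, we show that the minimax regret in $T$ rounds is
$$\tilde\Theta\big(K\sqrt T+D^{1/5}K^{4/5}T^{3/5}\big),$$
where $D$ bounds the duality gap of the offline problem. One algorithm attains this rate without knowing $D$, with polylogarithmic dependence on the number of allocation levels. A single budget has $D\le1$, and the exponent $3/5$ is necessary already for two arms. The exponent falls to $1/2$ if the budget need only hold in expectation. It rises to at least $2/3$ if thresholds may have two modes.

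## 1 Introduction

A small patrol deters few offenders, a larger one deters most of them, and further officers add little. Such S-shaped responses arise whenever individual thresholds are spread around a typical value. They are a standard model in production (Ginsberg, 1974) and in bandwidth allocation (Lee et al., 2005). A planner who does not know the curves must learn them from the incidents that were not prevented, while keeping to a budget every day.

Work on this learning problem mostly treats two special shapes. The *Censored Semi-Bandits* (CSB) model of Verma et al. (2019) gives each arm one fixed threshold, so the response is a step. Those authors note that their analysis need not extend to a gradual response. A second line of work assumes concave returns, which rules out a minimum effective allocation. Both shapes permit regret of order $\sqrt T$.

We determine the regret for the whole S-shaped class and find that it is polynomially larger. The cause is the hard budget. It can force one arm onto the convex part of its curve, where that arm cancels the curvature of another. The *duality gap* $D$ measures this effect. It is the gain from enforcing the budget only on the average allocation. For a single budget and fixed $K$, our results are as follows, up to logarithmic factors.

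| Response curves | Budget holds | Minimax regret |
|---|---|---|
| steps, or concave | in every round | $\sqrt T$ |
| S-shaped | in expectation | $\sqrt T$ |
| S-shaped, duality gap at most $D\le 1$ | in every round | $\sqrt T+D^{1/5}T^{3/5}$ |
| thresholds with two modes | in every round | at least $T^{2/3}$ |

When several budgets are allowed, our bounds also match in $K$. For a single budget, the power of $K$ in the $T^{3/5}$ term is determined only to lie between $2/5$ and $4/5$.

**Related Work:** Verma et al. (2019, 2021) study fixed thresholds. Lattimore et al. (2014) study capped linear responses, and Fontaine et al. (2020) study concave responses with gradient feedback. Bandit convex optimization gives $\mathrm{poly}(K)\sqrt T$ regret for concave responses (Agarwal et al., 2011).

The closest recent results obtain $\sqrt T$ regret when the curves are known up to scale (Bachoc et al., 2025) or when random thresholds come from a parametric family (Montanari et al., 2026). For unknown nonparametric curves, Zuo and Joe-Wong (2021) treat every level as a separate arm. This costs a polynomial in the number of levels, or $T^{2/3}$ for Lipschitz curves. We know of no earlier regret bound that uses the S-shape alone.

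The exponent $3/5$ is known for one-dimensional bandits with a bounded second derivative (Wang et al., 2021; Liu et al., 2021). Our curves may jump at an unknown place. Our lower bound hides a bump, as in Kleinberg (2004), and uses two arms of opposite curvature to keep the bump within the class.

Feng et al. (2022) prove the rate $n^{-2/5}$ for offline estimation of S-shaped functions. Our confidence sets use the multiscale residual tests of Dümbgen (2003) and Davies et al. (2009). Bounds on the duality gap of separable problems are classical (Aubin and Ekeland, 1976; Udell and Boyd, 2016). Our exploration bonus is a weighted form of the power potentials of Audibert and Bubeck (2009). Sampling in batches from an optimized distribution follows, among others, Foster et al. (2021) and Wagenmaker et al. (2021).

## 2 Problem Setting

There are $K$ arms, and each receives a level in $\mathcal X=\{0,\dots,N\}$. The number $N$ may be very large, and Section 4 treats a divisible resource. The learner knows a nonempty set $\mathcal A\subseteq\mathcal X^K$ of feasible allocations. A *single budget* is the set $\{a:\sum_i a_i\le Q\}$ for an integer $Q$. A problem with *$m$ budgets* has $\mathcal A=\{a:Ma\le \mathbf q\}$, where $M$ is a nonnegative matrix with $m$ rows.

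> **Learning protocol.** In round $t=1,\dots,T$:
> 1. The **environment** draws attempts $X_t\in\{0,1\}^K$ and thresholds $\theta_t\in(0,\infty]^K$. The pairs $(X_t,\theta_t)$ are i.i.d. over rounds. Arms may be dependent.
> 2. The **learner** chooses $a_t\in\mathcal A$ without seeing them.
> 3. The learner observes $Y_{t,i}=X_{t,i}\mathbf 1\{a_{t,i}<\theta_{t,i}\}$ for every $i$ and loses $\sum_iY_{t,i}$.

The *response curve* of arm $i$ is its probability of no loss,
$$f_i(x)=1-\mathbb P\{X_{t,i}=1,\ \theta_{t,i}>x\}.$$
Every nondecreasing function from $\mathcal X$ to $[0,1]$ arises in this way.

A sequence is *unimodal* if it is first nondecreasing and then nonincreasing, where either part may be empty. A curve $f:\mathcal X\to[0,1]$ is *S-shaped* if its increments $f(x)-f(x-1)$ are nonnegative and unimodal. Equivalently, $f$ is nondecreasing, convex up to some level, and concave from that level on. We assume that every $f_i$ is S-shaped. This holds whenever the law of the threshold, given an attempt, is unimodal. A point mass gives the original CSB model.

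Let $F(a)=\sum_if_i(a_i)$ and $\mathrm{OPT}=\max_{a\in\mathcal A}F(a)$. The regret is
$$\mathcal R_T=\sum_{t=1}^T\big(\mathrm{OPT}-F(a_t)\big).$$
Throughout, $L=\log(8K(N+1)T)>2$. The letters $c,C$ denote positive absolute constants, and $\tilde O,\tilde\Theta$ hide powers of $L$.

## 3 Unimodal Thresholds

**Definition 1.** Let $\hat f_i$ be the least concave majorant of $f_i$ on $[0,N]$. The *duality gap* of an instance is
$$D=\max_{y\in\operatorname{conv}\mathcal A}\sum_i\hat f_i(y_i)-\mathrm{OPT}.$$

Thus $\mathrm{OPT}+D$ is the best value of a random allocation whose mean lies in $\operatorname{conv}\mathcal A$. We use the following standard facts. All proofs are in the supplementary material.

**Lemma 1.**

(a) *There are affine functions $\ell_i\ge f_i$ with $\sum_i\ell_i(y_i)\le\mathrm{OPT}+D$ for all $y\in\operatorname{conv}\mathcal A$.*

(b) *With $m$ budgets, $D\le\min\{m,K\}$.*

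(c) *With a single budget and concave curves, $D=0$.*

### 3.1 Lower Bound

Suppose that a convex curve and its concave mirror image share a budget. Then all splits of the budget have the same value. If the curvature is $b$, one of the $N$ levels can be raised by $b/N^2$ without destroying convexity. The learner has to search for that level, and the hardest case is $N\approx(b^2T)^{1/5}$.

**Theorem 1.** *Let $K\ge2$ and $T\ge1$.*

(a) *For every $d\in[0,K]$ there is a feasible set, defined by budgets, on which every policy has*
$$\mathbb E[\mathcal R_T]\ge c\big(K\sqrt T+d^{1/5}K^{4/5}T^{3/5}\big)$$
*for some S-shaped instance with $D\le d$.*

(b) *For every $d\in[0,1]$, the same holds for a single budget with the bound $c(K\sqrt T+d^{1/5}K^{2/5}T^{3/5})$.*

*The instances have independent arms and $N\le33T^{1/5}$.*

### 3.2 Algorithm: CSB-UT

The algorithm CSB-UT, for Unimodal Thresholds, keeps a confidence band around each curve and plays in batches.

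A distribution on $\mathcal A$ has marginals $p=(p_i(x))$, where $p_i(x)$ is the probability that arm $i$ receives level $x$. Let $\mathcal P$ be the polytope of all such marginals. Write $\langle p,g\rangle=\sum_{i,x}p_i(x)g_i(x)$ and $\Delta(p)=\mathrm{OPT}-\langle p,f\rangle$. For nonnegative weights $W$, define the bonus
$$B_W(p)=\sum_{i,x}W_i(x)\,p_i(x)^{\alpha},\qquad\alpha=1-1/L.$$

> **CSB-UT.** Input: $\mathcal A$, $T$.
>
> Set $U_1\equiv1$ and $V_1\equiv0$. For batches $r=1,2,\dots$, until round $T$:
>
> *Allocation phase*
> 1. Set $W_r=U_r-V_r$. Find $p_r\in\mathcal P$ that maximizes $\Phi_r(p)=\langle p,U_r\rangle+B_{W_r}(p)$ to within $1/T$.
> 2. For $n_r=\lceil(1+\frac1{4L})^{r-1}\rceil$ rounds, draw allocations independently from a distribution on $\mathcal A$ with marginals $p_r$.
>
> *Band estimation phase*
>
> 3. For each arm $i$ and interval $I\subseteq\mathcal X$, let $S_i(I)$ be the set of rounds of this batch with $a_{t,i}\in I$. Let $\mathcal C_i$ be the set of S-shaped curves $h$ such that
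> $$\Big|\sum_{t\in S_i(I)}\big(1-Y_{t,i}-h(a_{t,i})\big)\Big|\le\sqrt{L\,|S_i(I)|}\quad\text{for all }I.$$
> 4. Let $[V_{r+1,i}(x),U_{r+1,i}(x)]$ be the intersection of $[V_{r,i}(x),U_{r,i}(x)]$ and $[\min_{h\in\mathcal C_i}h(x),\max_{h\in\mathcal C_i}h(x)]$. If $\mathcal C_i$ or the intersection is empty, keep the old interval.

Let $R$ be the index of the last batch. For the analysis, let this batch run to completion. Then $R\le T$ and $\sum_{r\le R}n_r\le3T$, since $n_{r+1}\le2n_r$. Put
$$\Delta_r=\Delta(p_r),\qquad\omega_r=\langle p_r,W_{r+1}\rangle.$$
The quantity $\omega_r$ is the width that remains after batch $r$, averaged over the levels sampled in that batch.

**Band Estimation Phase:** The bands may stay wide at individual levels, for example next to a jump. They are nevertheless narrow on average under any sampling distribution, and narrower still where the curve is close to a line. By Lemma 1(a), the expected total distance from the curves to the lines $\ell_i$ is at most $D+\Delta_r$. This is how the duality gap enters the regret.

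**Lemma 2.** *There is an event $\mathcal E$ of probability at least $1-1/(KT)$ on which $V_r\le f\le U_r$ for all $r\le R+1$ and, with $\rho_r=\sqrt{L^3/n_r}$,*
$$\omega_r\le C\Big(K\rho_r+(D+\Delta_r)^{1/5}(K\rho_r)^{4/5}\Big)\quad\text{for all }r\le R.$$

**Allocation Phase:** Lemma 2 says nothing about levels that were not sampled. A curve could jump just beyond the explored range, so a purely optimistic rule might move to a new level in every batch. The exponent $\alpha<1$ rewards spreading the samples over all promising levels at once. As a result, the regret is controlled by the widths measured *after* each batch.

**Lemma 3.** *On $\mathcal E$,*
$$\sum_{r\le R}n_r\Delta_r\le112LK+48L\sum_{r\le R}n_r\omega_r.$$

There are $O(L^2)$ batches. Step 4 consists of linear programs, because $\mathcal C_i$ is a polytope once the inflection level is fixed. For a single budget, $\mathcal P$ is a linear image of the unit flows in the knapsack graph, whose nodes record the current arm and the budget spent. Step 1 then maximizes a concave function over these flows, and Step 2 samples paths. Each batch is therefore planned in time polynomial in $K$, $N$ and $\log T$.

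#### 3.2.1 Regret Upper Bound

**Theorem 2.** *For every feasible set and all S-shaped curves, CSB-UT satisfies*
$$\mathbb E[\mathcal R_T]\le C\Big(L^{13/4}K\sqrt T+L^{13/5}D^{1/5}K^{4/5}T^{3/5}\Big).$$

The first term is the cost of estimating $K$ means. The second is the cost of nonconvexity. The algorithm is given neither $D$ nor the inflection points. Comparing Theorem 2 with Theorem 1, and using Lemma 1(b), gives the main result.

**Corollary 1.** *Over S-shaped problems with $K\ge2$ arms, duality gap at most $d\in[0,K]$, and $N\le33T$ (or any larger polynomial in $KT$), the minimax regret is*
$$\tilde\Theta\big(K\sqrt T+d^{1/5}K^{4/5}T^{3/5}\big).$$
*Over single-budget problems it is $\tilde O(K\sqrt T+K^{4/5}T^{3/5})$. It equals $\tilde\Theta(T^{3/5})$ for fixed $K$, and $\tilde\Theta(K\sqrt T)$ for $T\le K^2$.*

## 4 Other Budgets and Thresholds

Without any change, CSB-UT recovers the $\sqrt T$ rate for the two classical shapes.

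**Corollary 2.** *With a single budget and concave curves, CSB-UT has regret $\tilde O(K\sqrt T)$. If every curve is S-shaped with at most $s$ affine pieces, its regret is $\tilde O(K\sqrt{sT})$. Fixed thresholds are the case $s=2$.*

The $T^{3/5}$ term also disappears if the learner may exceed the budget in individual rounds. This is so even though the benchmark becomes stronger.

**Corollary 3.** *Suppose that only the conditional mean of $a_t$ must lie in $\operatorname{conv}\mathcal A$. Then for all S-shaped curves, regret $\tilde O(K\sqrt T)$ is achievable against $\mathrm{OPT}+D$.*

Next let the resource be divisible, with $a_i\in[0,1]$ and $\sum_ia_i\le Q$. A curve is now S-shaped if it is nondecreasing, convex on $[0,z]$ and concave on $[z,1]$ for some $z$. It may jump at $z$. Regret against the exact optimum can be linear even for steps (Bachoc et al., 2025, Theorem 5). We therefore allow a slack, as Verma et al. (2019) do.

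**Corollary 4.** *For a divisible resource and any $\gamma\in(0,Q]$, regret $\tilde O(K\sqrt T+K^{4/5}T^{3/5})$ is achievable against the best allocation of $Q-\gamma$, with polylogarithmic dependence on $1/\gamma$. If the curves are $\Lambda$-Lipschitz for a known $\Lambda$, the same bound holds against the exact optimum, with polylogarithmic dependence on $\Lambda$. Regret $cT^{3/5}$ is unavoidable for two arms and $\Lambda=1$.*

Finally, both the exponent $3/5$ and the role of the duality gap depend on unimodality.

**Proposition 1.** *Suppose that the increments of a curve may be a sum of two nonnegative unimodal sequences. With two arms and a single budget $N=Q=\lceil32T^{1/3}\rceil$, every policy has $\mathbb E[\mathcal R_T]\ge cT^{2/3}$ on some instance with $D=0$.*

## 5 Conclusion and Future Extensions

We replaced the fixed threshold of censored semi-bandits by an arbitrary unimodal population of thresholds and found the minimax regret up to logarithmic factors. S-shaped curves are as easy to learn as steps when the budget holds in expectation. Under a hard budget, the duality gap sets the additional cost.

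The exact power of $K$ for a single budget with $T>K^2$ remains open. It would also be useful to make the running time polynomial in $\log N$, and to know whether log-concave threshold laws allow a smaller exponent.

---

# Supplementary Material

## A Proofs related to Section 3

### A.1 Proof of Lemma 1

(a) The number $\mathrm{OPT}+D$ is the value of the following linear program. Maximize $\langle p,f\rangle$ over distributions $p_i$ on $\mathcal X$ and $\pi$ on $\mathcal A$, subject to $\sum_xxp_i(x)=\sum_a\pi(a)a_i$ for each $i$. By strong duality, some $\lambda\in\mathbb R^K$ satisfies
$$\mathrm{OPT}+D=\sum_i\max_x\big(f_i(x)-\lambda_ix\big)+\max_{a\in\mathcal A}\lambda\cdot a.$$
Take $\ell_i(y)=\lambda_iy+\max_x(f_i(x)-\lambda_ix)$.

(b) Clearly $D\le K$. Now maximize $\langle p,f\rangle$ over distributions $p_i$ whose vector of means satisfies the $m$ budgets. The value is at least $\mathrm{OPT}+D$. An optimal vertex has at most $K+m$ positive entries, so at most $m$ of the $p_i$ are not point masses. Move each of these to the lowest level in its support. The result is a feasible allocation, and the value drops by at most $m$.

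(c) Here $\hat f_i$ is the linear interpolation of $f_i$. The relaxed problem is solved by taking the $\min\{Q,KN\}$ largest increments. By concavity they can be taken in order within each arm, so they form an allocation. ∎

### A.2 Proof of Theorem 1

We use Pinsker's inequality and the following bound on the Bernoulli divergence for $q\in[\frac14,\frac34]$:
$$\mathrm{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}\le\tfrac{16}3(p-q)^2.$$

**The term $K\sqrt T$.** This is the usual paired construction; compare Bachoc et al. (2025). Take $N=1$, a single budget $Q=\lfloor K/2\rfloor$, and all thresholds equal to $1$. The curves are affine, so $D=0$. Form $Q$ pairs of arms and put $\varepsilon=1/(10\sqrt T)$. Independently in each pair, a uniformly chosen *high* arm has attempt rate $\frac12+\varepsilon$, and the other, *low*, arm has rate $\frac12-\varepsilon$. A leftover arm has rate zero.

Suppose a round leaves $u$ high arms unprotected and protects $v$ low arms. The budget gives $v\le u$, so the round costs at least
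$$u(\tfrac12+\varepsilon)-v(\tfrac12-\varepsilon)\ge\varepsilon(u+v).$$
Swapping the rates in one pair changes the law of $(X_t)_{t\le T}$ by a divergence of at most $\frac{128}3\varepsilon^2T<\frac12$. The total variation distance is thus at most $\frac12$. Hence in each round, each pair contributes to $u+v$ with probability at least $\frac14$. The expected regret is at least $Q\varepsilon T/4\ge cK\sqrt T$.

**A district.** Let independent arms $0,1,\dots,k$ share the budget $N$, and put
$$\varphi(x)=\frac14+\frac x{4N}+\frac{bx^2}{N^2}.$$
In the *null* instance, $f_1=\dots=f_k=\varphi$ and $f_0(x)=1-\varphi(N-x)$. For $1\le i\le k$ and $1\le j\le N$, the *alternative* $(i,j)$ adds $\varepsilon$ to the single value $f_i(j)$. The prior gives weight $\frac12$ to the null and spreads the rest uniformly over the alternatives.

**Lemma 4.** *Let $N\ge32$, $0\le b\le\frac1{16}$, $0<\varepsilon\le\frac1{4N}$ and $200\varepsilon^2T\le kN$. Suppose that $\varepsilon=b/N^2$ or $k=1$. Then all these instances have $D\le b/4$, and every policy has expected regret at least $\varepsilon T/16$ under the prior.*

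*Proof.* All curves are nondecreasing, with values in $[\frac14,\frac34]$. For a feasible allocation, let $s=\sum_{i\ge1}a_i$, and let $\nu$ be the number of arms $i\ge1$ with $a_i>0$. In the null,
$$F(a)\le\frac{k+3}4-\frac b{N^2}\Big(s^2-\sum_{i\ge1}a_i^2\Big)\le\frac{k+3}4-\varepsilon\nu(\nu-1),$$
with equality if $\nu\le1$ and $a_0=N-s$. So $\mathrm{OPT}=\frac{k+3}4$ in the null. In alternative $(i,j)$ the optimum is larger by $\varepsilon$, and every round with $a_{t,i}\ne j$ costs at least $\varepsilon$.

With $\lambda=(\frac14+b)/N$ we have
$$\varphi(x)\le\tfrac14+\lambda x,\qquad f_0(x)\le\tfrac34+\tfrac b4+\lambda(x-N).$$
Sum these affine majorants, raising one of them by $\varepsilon$ in an alternative. This gives $D\le b/4$.

If the expected regret in the null is at least $\varepsilon T$, we are done. Otherwise let $T_{ij}$ count the rounds with $a_{t,i}=j$. Since $\nu\le1+\nu(\nu-1)$, we get $\sum_{i,j}\mathbb E_0T_{ij}\le2T$. So at least half of the alternatives have $\mathbb E_0T_{ij}\le4T/(kN)$. For each of these, Markov's inequality and the chain rule give
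$$\mathbb P_0\{T_{ij}>T/2\}\le\frac14,\qquad\mathrm{KL}(\mathbb P_0,\mathbb P_{ij})\le\frac{16}3\varepsilon^2\frac{4T}{kN}\le\frac18.$$
Therefore $\mathbb P_{ij}\{T_{ij}\le T/2\}\ge\frac12$, and the expected regret in that alternative is at least $\varepsilon T/4$. These alternatives have total prior weight at least $\frac14$. ∎

**The term $T^{3/5}$.** Let $b\le\frac1{16}$ and $y=(b^2T/k)^{1/5}$. If $y\ge1$, take $N=\lceil32y\rceil\le33y$ and $\varepsilon=b/N^2$. The conditions of Lemma 4 hold. The second differences of $\varphi$ equal $2\varepsilon$, so the perturbed curve is still convex. Since $f_0$ is concave, all curves are S-shaped. The district forces regret
$$\frac{bT}{16N^2}\ge c\,b^{1/5}k^{2/5}T^{3/5}.\tag{1}$$

For part (b), apply (1) with $k=K-1$ and $b=d/16$.

For part (a), use $\lfloor K/2\rfloor$ districts with separate budgets, each with $k=1$ and $b=d/(16K)$. A leftover arm has a constant curve. Draw the districts independently from the prior. Duality gaps add, so $D\le d$. A policy for the whole problem yields a policy for any one district, by simulating the others. Thus (1) applies to each district, and the total regret is at least $cd^{1/5}K^{4/5}T^{3/5}$.

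If $y<1$, then $b^{1/5}k^{2/5}T^{3/5}=\sqrt{ykT}\le\sqrt{kT}$. In both parts the second term of the theorem is then $O(K\sqrt T)$, and the paired construction suffices. If $y\ge1$, we use whichever construction gives the larger bound. ∎

### A.3 Proof of Lemma 2

Let $\mathcal E$ be the event that, in every batch $r\le R$ and for every arm $i$:

- $f_i\in\mathcal C_i$;
- $|S_i(I)|\ge n_rp_{r,i}(I)/2$ for every interval $I$ with $n_rp_{r,i}(I)\ge16L$.

Given the past and the allocations of a batch, the observations of an arm are independent. By Hoeffding's inequality, $f_i$ fails the test on a given interval with probability at most $2e^{-2L}$. By the Chernoff bound, the second condition fails on a given interval with probability at most $e^{-2L}$. Hence
$$\mathbb P(\mathcal E^c)\le3TK(N+1)^2e^{-2L}\le1/(KT).$$
On $\mathcal E$, all bands contain the true curves.

Work on $\mathcal E$. Fix a batch and an arm, and drop their indices. Put $W(x)=\max_{h\in\mathcal C}h(x)-\min_{h\in\mathcal C}h(x)$, which bounds the updated width. We first treat an interval on which $f$ is nearly affine.

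**Lemma 5.** *If $|f-\ell|\le\varepsilon$ on an interval $J$ for some affine $\ell$ and $\varepsilon\ge 0$, then*
$$\sum_{x\in J}p(x)W(x)\le6\varepsilon\,p(J)+68L\sqrt{p(J)/n}.$$

*Proof.* Fix $q\ge16L/n$ and set $\eta=\varepsilon+\sqrt{8L/(nq)}$. For $h\in\mathcal C$ let $u=h-\ell$, and write $\sigma(x,y)=(u(y)-u(x))/(y-x)$. We use two facts.

(F1) *Every interval $I\subseteq J$ with $p(I)\ge q$ contains a point where $u\le\eta$ and a point where $u\ge-\eta$.* Both $h$ and $f$ pass the test on $I$. So the average of $h-f$ over the samples in $I$ is at most $2\sqrt{L/|S(I)|}\le\sqrt{8L/(nq)}$ in absolute value. The average of $u$ therefore lies in $[-\eta,\eta]$.

(F2) *If $x_0<x_1<x_2<x_3$, then $\sigma(x_1,x_2)\ge\min\{\sigma(x_0,x_1),\sigma(x_2,x_3)\}$.* The increments of $u$ are unimodal. Take the largest increment in each of the two outer ranges. Every increment in the middle range is at least the smaller of these two.

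We claim that $u\le3\eta$ on $J$ outside a set of mass at most $2Lq$ that does not depend on $h$. This is trivial if $p(J)<q$. Otherwise let $z$ be the largest point of $J$ with $p(J\cap[z,\infty))\ge q$. Partition the points of $J$ below $z$ into the blocks $I_j=\{x\in J:2^j\le z-x<2^{j+1}\}$, $j\ge0$. Discard:

- the points $x$ with $p(J\cap(-\infty,x])<q$;
- the points above $z$;
- the point $z$, if $p(z)<q$;
- for each $j$, the points $x\in I_j$ with $p(I_j\cap[x,\infty))<q$.

Each of these sets has mass less than $q$, and there are at most $\log_2N+4\le2L$ of them.

Let $x$ be a remaining point. If $x=z$, then (F1) with $I=\{z\}$ gives $u(x)\le\eta$. If $x\in I_j$, then (F1) gives points $y_0\le x$, $y_1\in I_j\cap[x,\infty)$ and $y_2\ge z$ with
$$u(y_0)\le\eta,\qquad u(y_1)\le\eta,\qquad u(y_2)\ge-\eta.$$
They satisfy $y_1-x<2^j\le y_2-y_1$. Suppose that $u(x)>\eta$. Then $y_0<x<y_1$ and $\sigma(y_0,x)>0>\sigma(x,y_1)$. By (F2),
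$$\sigma(x,y_1)\ge\sigma(y_1,y_2)\ge-\frac{2\eta}{y_2-y_1}.$$
So $u(x)=u(y_1)-(y_1-x)\sigma(x,y_1)\le3\eta$, which proves the claim.

The function $x\mapsto-u(-x)$ also has unimodal increments, so the same argument bounds $u$ from below. Thus $W\le6\eta$ on $J$ outside a set of mass at most $4Lq$. For $w\in(0,1]$, choose $q=288L/(nw^2)$ to get
$$p\{x\in J:W(x)>6\varepsilon+w\}\le\min\Big\{p(J),\frac{1152L^2}{nw^2}\Big\}.$$
For $w>1$ the left side is zero. The integral of the right side over $w>0$ is $2L\sqrt{1152\,p(J)/n}\le68L\sqrt{p(J)/n}$. ∎

**Lemma 6.** *Let $g$ be convex or concave on an interval of $\mathcal X$, with values in $[0,v]$, and let $0<\varepsilon\le v$. The interval can be partitioned into at most $CL\sqrt{v/\varepsilon}$ intervals, on each of which $g$ is within $\varepsilon$ of an affine function.*

*Proof.* Replace $g$ by $v-g$ if it is concave, split at a minimizer, and reflect one half. It then suffices to treat a convex nonincreasing $g$ on $\{0,\dots,N'\}$ with $N'\le N$. The decrements $\delta(x)=g(x-1)-g(x)$ are nonincreasing and sum to at most $v$, so $0\le\delta(x)\le v/x$.

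Let $k=\lceil\sqrt{v/\varepsilon}\rceil$. In each block $2^j\le x<2^{j+1}$, group the points by the pair
$$\big(\lfloor k(x-2^j)/2^j\rfloor,\ \lfloor k2^j\delta(x)/v\rfloor\big).$$
Both entries are monotone in $x$, so there are at most $2k$ groups and each is an interval. Within a group, $x$ varies by less than $2^j/k$ and $\delta$ varies by less than $v/(k2^j)$. Hence $g$ is within $v/k^2\le\varepsilon$ of an affine function there. There are at most $\log_2N+1$ blocks, and the point $0$ forms one more interval. ∎

We now prove Lemma 2. Let $\ell$ be the affine majorant from Lemma 1(a). Put
$$g=\ell-f\ge0,\qquad G=\sum_xp(x)g(x),\qquad v=\max\{G,\rho\},\qquad\varepsilon=v^{1/5}\rho^{4/5}\le v.$$
Define the layers $H_0=\{g\le v\}$ and $H_j=\{2^{j-1}v<g\le2^jv\}$ for $j\ge1$. Markov's inequality gives $p(H_j)\le2^{1-j}$.

The function $g$ is concave and then convex. So $\mathcal X$ splits into at most four intervals, on each of which $g$ is monotone and either convex or concave. Each layer meets each of these in an interval. By Lemma 6, $H_j$ splits into $M_j\le CL\sqrt{2^jv/\varepsilon}$ intervals on which $g$, and hence $f$, is within $\varepsilon$ of an affine function. Lemma 5 and the Cauchy–Schwarz inequality give
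$$\sum_xp(x)W(x)\le6\varepsilon+68L\sum_{j\ge0}\sqrt{\frac{M_j\,p(H_j)}n}\le6\varepsilon+C\rho\Big(\frac v\varepsilon\Big)^{1/4}\sum_{j\ge0}2^{-j/4}.$$
Since $\rho(v/\varepsilon)^{1/4}=\varepsilon$, this is at most $C\varepsilon\le C(\rho+G^{1/5}\rho^{4/5})$.

Finally, restore the indices. By Lemma 1(a),
$$\sum_iG_i=\langle p_r,\ell\rangle-\langle p_r,f\rangle\le D+\Delta_r.\tag{2}$$
By concavity, $\sum_iG_i^{1/5}\le K^{4/5}(D+\Delta_r)^{1/5}$. Summing over the arms completes the proof. ∎

### A.4 Proof of Lemma 3

Write $B_r=B_{W_r}$ and $\Psi_r=\max_{\mathcal P}\Phi_r-\mathrm{OPT}$. Since $U_r\ge f$, we have $\Psi_r\ge0$.

For $q\in[0,1]$ we have $q\le q^\alpha\le e(q+e^{-L})$, as one sees by treating $q\ge e^{-L}$ and $q<e^{-L}$ separately. Hence, for weights $W$ in $[0,1]$,
$$\langle p,W\rangle\le B_W(p)\le3\langle p,W\rangle+\frac1{2T}.\tag{3}$$
In particular $\Psi_1\le5K$. The choice of $p_r$, the inequality $U_r\le f+W_r$, and (3) give
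$$\Psi_r+\Delta_r\le2B_r(p_r)+1/T.\tag{4}$$

Let $p'$ maximize $\Phi_{r+1}$, and let $\bar p=(p_r+p')/2\in\mathcal P$. Put $\kappa=2^{1-\alpha}-1\in[\frac1{2L},1]$. Split $W_r$ into the nonnegative parts $W_r-W_{r+1}$ and $W_{r+1}$. Use $\bar p\ge p_r/2$ on the first part and $\bar p\ge p'/2$ on the second. This gives
$$2B_r(\bar p)\ge(1+\kappa)\big(B_r(p_r)-B_{r+1}(p_r)+B_{r+1}(p')\big).$$
Because $U_r\ge U_{r+1}$, it follows that
$$2\Phi_r(\bar p)\ge\Phi_r(p_r)+\Phi_{r+1}(p')+\kappa B_r(p_r)-2B_{r+1}(p_r).$$
The left side is at most $2(\mathrm{OPT}+\Psi_r)$, and $\Phi_r(p_r)\ge\mathrm{OPT}+\Psi_r-1/T$. Therefore
$$\kappa B_r(p_r)\le\Psi_r-\Psi_{r+1}+2B_{r+1}(p_r)+1/T.$$
Combining this with (3) and (4),
$$\frac{\Psi_r+\Delta_r}{4L}\le\Psi_r-\Psi_{r+1}+6\omega_r+\frac3T.\tag{5}$$

Multiply (5) by $w_r=(1+\frac1{4L})^{r-1}$ and sum over $r\le R$. Since $w_r-w_{r-1}\le w_r/(4L)$,
$$\sum_rw_r(\Psi_r-\Psi_{r+1})\le\Psi_1+\sum_r\frac{w_r\Psi_r}{4L}.$$
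The sums involving $\Psi_r$ cancel. Using $\sum_rw_r\le3T$, we obtain
$$\sum_rw_r\Delta_r\le4L\Big(5K+9+6\sum_rw_r\omega_r\Big).$$
The lemma follows from $w_r\le n_r\le2w_r$. ∎

### A.5 Proof of Theorem 2

Let $Z=\sum_{r\le R}n_r\Delta_r$, so that $\mathbb E[\mathcal R_T]\le\mathbb E[Z]$. Since $Z\le3KT$ always, the event $\mathcal E^c$ contributes at most $3$.

The weights $w_r$ are geometric, so $\sum_{s\le r}\sqrt{w_s}\le CL\sqrt{w_r}$. Thus
$$\Big(\sum_r\sqrt{w_r}\Big)^2\le2\sum_r\sqrt{w_r}\sum_{s\le r}\sqrt{w_s}\le CLT.$$
Consequently
$$\sum_r\sqrt{n_r}\le C\sqrt{LT},\qquad H:=\sum_rn_rK\rho_r\le CL^2K\sqrt T.\tag{6}$$
Also $H\ge K$. On $\mathcal E$, Lemmas 2 and 3 and Hölder's inequality give
$$Z\le CL\Big(H+(DT)^{1/5}H^{4/5}+Z^{1/5}H^{4/5}\Big).$$
By Young's inequality, $CLZ^{1/5}H^{4/5}\le Z/2+C'L^{5/4}H$ for an absolute constant $C'$. Hence
$$Z\le C\big(L^{5/4}H+L(DT)^{1/5}H^{4/5}\big).$$
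Substituting (6) proves the theorem. ∎

## B Proofs related to Section 4

### B.1 Proof of Corollary 2

The first claim is Theorem 2 together with Lemma 1(c). For the second, apply Lemma 5 with $\varepsilon=0$ to each affine piece. The Cauchy–Schwarz inequality gives $\omega_r\le68LK\sqrt{s/n_r}$ on $\mathcal E$. Lemma 3 and (6) then bound the expected regret by $CL^{5/2}K\sqrt{sT}$. ∎

### B.2 Proof of Corollary 3

Run CSB-UT with $\mathcal P$ replaced by the polytope of all marginals whose vector of means lies in $\operatorname{conv}\mathcal A$. Draw the levels of the arms independently. The maximum of $\langle p,f\rangle$ over this polytope is $\mathrm{OPT}+D$, and we measure $\Delta_r$ and $\Psi_r$ from that value.

The proof of Lemma 3 needs only that the set of marginals is convex and compact, so it is unchanged. Lemma 1(a) still gives $\langle p_r,\ell\rangle\le\mathrm{OPT}+D$, so (2) becomes $\sum_iG_i\le\Delta_r$. The proofs of Lemma 2 and Theorem 2 therefore apply with $0$ in place of $D$. ∎

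### B.3 Proof of Corollary 4

Restrict the curves to multiples of $1/N$. The increments are nondecreasing over cells to the left of the inflection point and nonincreasing over cells to its right. If an interior cell straddles the inflection point, its slope is a weighted average of two slopes, each at least that of the adjacent cell. Its increment is thus at least the smaller neighboring increment. So the restricted curves are S-shaped.

Run CSB-UT with the single budget $\lfloor NQ\rfloor$, for which $D\le1$. For the first claim take $N=\lceil K/\gamma\rceil$. Rounding up an allocation of $Q-\gamma$ gives a feasible grid allocation whose value is no smaller. For the second claim take $N=\lceil\Lambda T\rceil$. Rounding down an optimal allocation loses at most $K/T$ per round. Theorem 2 gives both bounds.

For the lower bound, take the district of Section A.2 with $k=1$, $b=\frac1{16}$, $N=\lceil32T^{1/5}\rceil$ and $\varepsilon=b/N^2$. Interpolate its curves linearly. After rescaling to $[0,1]$ they are S-shaped and $1$-Lipschitz. In the null, every full split of the budget still has value $1$.

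Let $T_{1j}$ now count the rounds with $|a_{t,1}-j|<1$, in the original scale. Then $\sum_jT_{1j}\le2T$. In all other rounds, alternative $(1,j)$ agrees with the null and costs at least $\varepsilon$. The last paragraph of the proof of Lemma 4 applies and gives regret at least $\varepsilon T/16\ge cT^{3/5}$. ∎

### B.4 Proof of Proposition 1

Apply Lemma 4 with $k=1$, $b=0$, $N=\lceil32T^{1/3}\rceil$ and $\varepsilon=1/(4N)$. Its conditions hold, so $D=0$ and the regret is at least $T/(64N)\ge cT^{2/3}$.

The unperturbed curves are affine. The increments of the perturbed curve equal $\varepsilon$, except for $2\varepsilon$ at level $j$ and $0$ at level $j+1$. The increments up to level $j$ and the remaining increments, each padded with zeros, are two nonnegative unimodal sequences. ∎
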